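# Droop gains alone stabilize almost all phase configurations of large all-to-all Kuramoto-type networks with identical lossy couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the first-order Kuramoto-type model with lossy couplings, Ojo, Laib and Lestas gave a condition on the equilibrium angles that guarantees stability for all droop gains. We ask how much any condition that ignores the gains can decide. Each phase configuration is made an equilibrium by the matching power injections. On the complete graph with $N$ nodes and identical lines, at most a fraction $N2^{1-N}$ of the configurations are stable for all gains, and without losses no gains can stabilize more. We prove that for every fixed positive loss ratio, however small, the fraction that some positive gains make locally exponentially stable tends to one as $N\to\infty$. These gains depend on the configuration, and their ratios are unrestricted. Trees behave differently. For generic angles on a tree we find the exact minimum number of unstable modes over all gains and voltages, and we deduce that at most a fraction $2/\sqrt N$ of the configurations can be stable.

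## I. Introduction

First-order Kuramoto-type models describe the slow dynamics of droop-controlled power networks [1], [2]. With lossless lines, the Jacobian is a symmetric matrix multiplied by the diagonal matrix of droop gains. The gains then set the rates but have no effect on linear stability. In this case the number of unstable modes is well understood on complete graphs [3] and on trees [4].

Line conductances remove the symmetry. Ojo, Laib and Lestas [1] proved that a synchronization manifold is asymptotically stable if all its line angles are smaller than $\pi/2-\psi_{\max}$, where $\psi_{\max}$ is the largest phase shift caused by the losses. Linear results of the same kind appear in [5]–[7]. This condition does not involve the gains, and it is natural to ask how close such a test can come to being necessary and sufficient.

Less is known at larger angles. Bronski, Carty and DeVille [6] count the unstable modes modulo two, which gives a test for instability. Balestra et al. [7] observed that losses can stabilize an equilibrium, by finding numerically a second stable state on a four-node tree with large conductances. The recent certificates of Kastendiek, Niehues and Hellmann [8] tolerate some negative weights in the Jacobian. These works do not determine how large the set of possibly stable configurations is.

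We show that, on large complete graphs with identical lossy lines, this set fills almost the whole torus. The network is fixed and only the $N$ gains are chosen. We use the classical nested-minor criterion of Fisher and Fuller [9]. The new part is the construction of a full nested sequence of positive principal minors for a matrix in which about half of the diagonal entries are negative. For trees we prove a lower bound on the number of unstable modes, and show that suitable gains and voltages attain it.

Section II sets up the model and Section III states the results. Section IV gives an exactly solvable example and Section V concludes. The proofs are in the appendices.

## II. Preliminaries and Problem Setup

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\mathbf 1_N$ be the vector of ones, and let $\mathbf j^2=-1$. The *fraction* of configurations with a property is their normalized Lebesgue measure in $\mathbb T^N$. The principal submatrix of $A$ on an index set $S$ is $A[S]$, with $\det A[\emptyset]=1$. The signature of a symmetric matrix is its number of positive eigenvalues minus its number of negative ones. The symbol $\tilde O$ hides powers of $\log N$.

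### A. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $N\ge2$ nodes, with neighbour sets $\mathcal N_i$ and oriented incidence matrix $\mathcal B$. The network is *radial* if $\mathcal G$ is a tree, in which case $\mathcal B$ has full column rank $N-1$.

### B. Problem setup

In its sine representation, the model of [1] is

$$\dot\delta_i=k_{pi}\Big(\varpi_i-\sum_{j\in\mathcal N_i}w_{ij}\sin(\delta_i-\delta_j-\psi_{ij})\Big),\qquad i\in\mathcal V. \tag{1}$$

Here $k_{pi}>0$ is a droop gain and $\varpi_i\in\mathbb R$ is an effective power injection. A line with conductance $G_{ij}$, susceptance $B_{ij}$ and end voltages $V_i,V_j>0$ has strength $w_{ij}=V_iV_j(G_{ij}^2+B_{ij}^2)^{1/2}$ and phase shift $\psi_{ij}=\arctan(G_{ij}/B_{ij})\in[0,\pi/2)$. The lines are *identical* if all $w_{ij}$ are equal and all $\psi_{ij}$ equal one value $\psi$.

Every $\delta^*\in\mathbb T^N$ is an equilibrium for exactly one vector $\varpi$, which does not depend on the gains. We always take this vector. The linearization at $\delta^*$ has matrix $-KL$, where $K=\operatorname{diag}(k_{pi})$ and

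$$(Lv)_i=\sum_{j\in\mathcal N_i}w_{ij}\alpha_{ij}(v_i-v_j),\qquad \alpha_{ij}=\cos(\delta_i^*-\delta_j^*-\psi_{ij}). \tag{2}$$

## III. Main Results

**Definition 1 (Stabilizable configuration).** A configuration $\delta^*$ is *stable* if $KL$ has $N-1$ eigenvalues with positive real part. It is *unstable* if $KL$ has an eigenvalue with negative real part. It is *stabilizable* if it is stable for some positive gains.

Lyapunov's indirect method, applied to the phase differences, carries these properties over to (1). If $\delta^*$ is stable, every solution starting near the manifold $\{\delta^*+\delta_0\mathbf 1_N:\delta_0\in\mathbb T\}$ converges exponentially to a point of it. If $\delta^*$ is unstable, so is the manifold.

We first record the limit on any sufficient condition that ignores the gains.

**Proposition 1.** *Let $\mathcal G$ be complete with identical lines. Suppose the phases of $\delta^*$ do not lie in an open half circle. Then $\delta^*$ is unstable for some gains, and if $\psi=0$ it is unstable for all gains. The configurations that lie in an open half circle form a fraction $N2^{1-N}$.*

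This elementary fact is proved in Appendix B. Our main result is that losses reverse its lossless part.

**Theorem 1 (Stabilization by gains).** *Fix $\psi\in(0,\pi/2)$, and let $\mathcal G$ be complete with identical lines of phase shift $\psi$. The fraction of configurations that are stabilizable tends to $1$ as $N\to\infty$.*

Appendix A contains the proof.

**Remark 1.** These results bound every improvement of [1, Theorem 1] that ignores the gains, even one that uses all the line data and injections. On these networks such a test can certify stability for at most a fraction $N2^{1-N}$ of the configurations. It can certify instability for at most a fraction $o(1)$. For almost all configurations, both outcomes occur as the gains vary.

**Remark 2.** In a typical configuration about half of the lines have angles beyond $\pi/2$. The gains that we construct for it are widely separated, and we give no bound on their ratios or on the region of attraction. The theorem also cannot be extended to all configurations. If $|\sum_i e^{\mathbf j\delta_i^*}|<\cos\psi$, every diagonal entry of $L$ is negative, so $\operatorname{tr}KL<0$ for all gains.

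On radial networks an obstruction survives the losses.

**Definition 2 (Index).** Let $\mathcal G$ be a tree and suppose every $\alpha_{ij}$ is nonzero. Choose signs $\sigma_i=\pm1$ such that, on each line, $\sigma_i\alpha_{ij}$ and $\sigma_j\alpha_{ji}$ have a common sign $\tau_{ij}$. This choice is unique up to a global sign. Put

$$\chi=\sum_{i\in\mathcal V}\sigma_i-\sum_{\{i,j\}\in\mathcal E}\tau_{ij},\qquad \nu=\frac{|\chi|-1}{2}.$$

The number $\chi$ is odd, so $\nu$ is a nonnegative integer. It depends only on the tree, the angles and the phase shifts.

**Theorem 2 (Radial networks).** *Let $\mathcal G$ be a tree with arbitrary line admittances.*

1. *If all $\alpha_{ij}\neq0$, then for all gains and voltages $KL$ has at least $\nu$ negative real eigenvalues, counted with multiplicity.*
2. *If all $\alpha_{ij}\neq0$, then for some positive gains and voltages $KL$ has exactly $\nu$ eigenvalues with negative real part and $N-1-\nu$ with positive real part.*
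3. *The fraction of configurations that are stable for some gains and voltages is at most $2/\sqrt N$.*

Appendix C contains the proof.

**Remark 3.** Without losses, $\nu$ is the number of lines with angle beyond $\pi/2$, which recovers the known count [4]. With losses, such lines can cancel one another in $\chi$. Unlike the parity test of [6], the bound also detects an even number of unstable modes, and it holds for all gains at once.

## IV. An Exactly Solvable Example

We give a stable equilibrium of a path in which all lines but one are at angle $\pi$. Only the remaining line needs to be lossy.

Label the nodes by the first $N$ terms of $1,-3,5,-7,\dots$, and join labels that differ by $4$. Label each line by its midpoint $t$, and put

$$q(t)=\big((2N-1)^2-t^2\big)\big((2N+1)^2-t^2\big).$$

This polynomial is positive on the lines and vanishes at the two midpoints just beyond the ends of the path.

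Let the line $\{1,-3\}$ be lossy, with $\delta^*_1-\delta^*_{-3}=\pi/2$, and put every other line at angle $\pi$. Then $|\alpha_{ij}|=|\alpha_{ji}|$ on each line, and $\alpha_{1,-3}$ is the only positive coefficient. Give node $z$ the gain $1/|z|$, and give the line $\{i,j\}$ with midpoint $t$ the strength $q(t)/|t\alpha_{ij}|$. By (2),

$$KLf=\nabla(q\,\nabla f),\qquad (\nabla f)(z)=\frac{f(z+2)-f(z-2)}{z}.$$

The operator $\nabla$ preserves even polynomials and sends $z^{2r}$ to $8rz^{2r-2}$ plus lower terms. The numbers $|z|$ are distinct, so $1,z^2,\dots,z^{2N-2}$ form a basis of the functions on the nodes. In this basis $KL$ is triangular, with eigenvalues

$$64\,r(r+1),\qquad r=0,\dots,N-1.$$

The equilibrium is therefore stable, although without losses $N-2$ lines at angle $\pi$ force at least $N-2$ unstable modes. The gain ratio is only $2N-1$. The operator used here is a special case of the difference operator of the Racah polynomials [10].

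## V. Conclusion

On large all-to-all networks with identical lines, any fixed positive loss ratio makes the stability of almost all equilibria depend on the droop gains. No gain-independent test can therefore be close to necessary and sufficient there. On trees with generic angles, one integer gives the least number of unstable modes that gains and voltages can achieve. We leave open how large the gain ratios in Theorem 1 must be, and whether the theorem holds for sparse meshed networks.

## Appendix A: Proof of Theorem 1

Rescale time so that $w_{ij}=1$. By Lemma 1 in Appendix D, it suffices to find nested sets $S$ of all sizes $0,\dots,N-1$ with $\det L[S]>0$. We restate this as a problem about a planar walk and then build the walk from both ends. Constants may depend on $\psi$, and $N$ is large.

### A. Principal minors as a planar walk

Draw the phases independently and uniformly. Write $\sum_i e^{\mathbf j\delta_i^*}=\rho e^{\mathbf j\Theta}$ and set

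$$\phi_i=\delta_i^*-\Theta-\psi,\qquad u_i=(\cos\phi_i,\sin\phi_i)^\top,\qquad d_i=\rho\cos\phi_i.$$

With $R_\psi$ the rotation through $\psi$, we have

$$L=\operatorname{diag}(d_i)-\big[u_i^\top R_\psi u_j\big]_{i,j},\qquad \sum_iu_i=\rho(\cos\psi,-\sin\psi)^\top. \tag{3}$$

The following properties hold with probability tending to one.

- **(P1)** $\sqrt N/\log N\le\rho\le\sqrt N\log N$.
- **(P2)** $|d_i|\ge1/(\sqrt N\log N)$ for all $i$.
- **(P3)** Every arc $I$ contains $N|I|/2\pi$ of the $\phi_i$, up to an error of at most $(1+\sqrt{N|I|})\log^2N$.

Property (P1) follows from the central limit theorem. For (P2), note that $d_i-\cos\psi$ is a sum of $N-1$ independent cosines of uniform angles. Its density is at most $\int|J_0(t)|^{N-1}dt=O(N^{-1/2})$, where $J_0$ is the Bessel function, and a union bound applies. Property (P3) is invariant under rotation, so it can be checked for the $\delta_i^*$. It follows from Bernstein's inequality and a union bound over arcs with endpoints in $(2\pi/N)\mathbb Z$. The rest of the proof is deterministic and assumes (P1)–(P3).

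Put $\beta=1/(2\rho\sin\psi)$ and $g_i=\beta\sin^2\phi_i/\cos\phi_i$. To each $T\subseteq\mathcal V$ attach a *position*, a *slope* and a *height*:

$$p=(x,y)=\sum_{i\in T}u_i,\qquad m=\tfrac12\cot\psi-\sum_{i\notin T}g_i,\qquad h=y-mx+\beta y^2.$$

Adding $i$ to $T$ adds $u_i$ to $p$ and $g_i$ to $m$.

Let $S=\mathcal V\setminus T$ and $Q=\sum_{i\in S}u_iu_i^\top/d_i$. By (3) and Sylvester's determinant identity, $\det L[S]=\det(R_{-\psi}-Q)\prod_{i\in S}d_i$. The second part of (3) gives

$$R_{-\psi}-Q=\begin{pmatrix}x/\rho&2\sin\psi+y/\rho\\ y/\rho&2m\sin\psi\end{pmatrix}.$$

Hence

$$\det L[\mathcal V\setminus T]=-\frac{2\sin\psi}{\rho}\;h\prod_{i\notin T}d_i. \tag{4}$$

Call $T$ *good* if this minor is positive. Call an oscillator *left* or *right* according to the sign of $\cos\phi_i$, and *down* or *up* according to the sign of $\sin\phi_i$. Adding or removing an oscillator is *legal* if $h$ stays nonzero and changes sign exactly when that oscillator is left. By (4), legal steps preserve goodness.

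We grow a *lower chain* from a good singleton and shrink an *upper chain* from the good set $\mathcal V$, by legal steps, until they meet. An oscillator is *used* once it has been added to the lower chain or removed from the upper one.

### B. The oscillators nearest the vertical

These oscillators have large $|g_i|$, so the lower chain takes them first. List the oscillators of each quadrant by increasing angular distance $\theta_j$ from the vertical. By (P3),

$$\theta_j=2\pi j/N+\tilde O(\sqrt j/N).$$

Together with (P1) and (P2), this shows that $\theta_j$ and $j/N$ agree up to logarithmic factors. We have $|g|=\beta\cos^2\theta/\sin\theta$, whose derivative in $\theta$ is $O(\beta\theta^{-2})$. Three estimates follow.

- A member of rank $j$ has $|g|=\tilde O(\sqrt N/j)$. For $j\le2N^{0.6}$, the matching lower bound holds up to logarithmic factors.
- Members of rank $j$ in two lists differ by $\tilde O(\sqrt j/N)$ in $|\cos\phi|$ and by $\tilde O(\sqrt N j^{-3/2})$ in $|g|$.
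- The lengths of the lists differ by $\tilde O(\sqrt N)$.

In particular $m=\tilde O(\sqrt N)$ for every $T$. Cancellation between the left and right lists also gives, for $1\le n\le N$,

$$\sum_{\operatorname{rank}(i)>n}g_i=\tilde O\big(\sqrt{N/n}\big). \tag{5}$$

Deleting three oscillators from the lists does not affect these estimates.

*The first three steps.* Let $m_0$ be the slope of $\emptyset$, and let $s=\pm1$ satisfy $sm_0\ge0$. Put $b=N^{-0.1}/(1+|m_0|)$. The following choices are possible by (P3).

1. Take an oscillator with $b\le|\cos\phi|\le2b$ and $\sin\phi=-s+o(1)$. The slope changes by $o(1+|m_0|)$, so $h=-s+o(1)$. Choose it left or right so that the singleton is good.
2. Add a right oscillator with $\sin\phi=3s/4+o(1)$. Now $0<x\le2$ and $sm\ge-o(1)$, so $sh\le-1/4+o(1)$. The step is legal.
3. Add a left oscillator with $\sin\phi=3s/4+o(1)$, chosen so that $x=\tilde O(1/N)$. Then $h=s/2+o(1)$, so this step is legal too.

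*Pairs.* Delete these three oscillators from the lists. A *right pair* consists of the first unused members of the two right lists, and a *left pair* is defined likewise. Add a right pair whenever $m\le0$ and a left pair whenever $m>0$. Let $n_R,n_L$ count the pairs added, put $n=\max(n_R,n_L,1)$, and stop when $n=\lceil N^{0.6}\rceil$.

If $n_R>n_L$, then (5) and the lower bound on $|g|$ give, for some constant $C$,

$$m\ge(n_R-n_L)\frac{\sqrt N}{n\log^CN}-\tilde O\big(\sqrt{N/n}\big).$$

The same bound holds for $-m$ with $n_R,n_L$ exchanged. The selection rule therefore keeps $|n_R-n_L|=\tilde O(\sqrt n)$. It follows that $x=\tilde O(n^{3/2}/N)$, and that a run of pairs of one kind has length $\tilde O(\sqrt n)$.

During a run $m$ moves towards zero, and it overshoots by at most the contribution of the last pair. So once $n$ exceeds a suitable power of $\log N$, $|m|$ is at most the contribution of one pair of rank at least $n/2$. Thus $m=\tilde O(\sqrt N/n)$, and for smaller $n$ this is just the general bound on $m$. Consequently, throughout this stage,

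$$mx=\tilde O\big(\sqrt{n/N}\big)=o(1).$$

A pair of rank $j$ changes $y$ by $\tilde O(j^2/N^2)$, so $y=s/2+o(1)$ after every pair. Order each left pair so that $y$ passes through $-s/2+o(1)$, and each right pair so that it passes through $3s/2+o(1)$. All these steps are legal.

At the end, $p=(0,s/2)+o(1)$ and $m=o(1)$. Every unused oscillator now satisfies

$$|g_i|\le g_{\max}=\tilde O(N^{-0.1}). \tag{6}$$

### C. The start of the upper chain

At $T=\mathcal V$ the position is $\rho e$, where $e=(\cos\psi,-\sin\psi)$. Remove unused oscillators with $|\phi_i+\psi|\le N^{-1/4}$. These are all right oscillators. Choose each one on the side of $-\psi$ that keeps the component of $p$ orthogonal to $e$ at most $N^{-1/4}$ in size. Stop when $r=p\cdot e$ first lies in $(1,2]$. This takes $\tilde O(\sqrt N)$ oscillators, which (P3) provides.

Each removed oscillator has $g_i=(\tan\psi+o(1))/(2\rho)$. Uniformly along the way,

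$$m=\tfrac12\cot\psi-\tfrac12(1-r/\rho)\tan\psi+o(1),\qquad h=-\frac{r(1+o(1))}{2\sin\psi}.$$

Hence all the steps are legal. At the end, $|p|\le3$, $|h|\ge1/3$ and $m=\cot2\psi+o(1)$.

### D. Steering

Let $m_*=1+|\cot2\psi|$, and take $n_0$ and $c$ from Lemma 2 in Appendix E. Fix the constants

$$a=\frac{c}{10n_0m_*},\qquad \eta=\frac{\min(a,10^{-3})}{4n_0(1+m_*)},\qquad \kappa=\frac{\eta}{100n_0}.$$

While fewer than $\eta N/10$ oscillators have been used, (P3) leaves order $N$ unused oscillators in every arc of length $\eta$. This allows three operations on the lower chain.

*Transfer.* Suppose the current position and a target satisfy the hypotheses of Lemma 2 for the current slope. Follow the walk of that lemma, replacing each step by an unused oscillator within angle $\eta$ of it. The position error is at most $n_0\eta$, and the slope changes by at most $2n_0\beta/c=o(1)$. The height differs from that of the ideal walk by at most $\min(c,10^{-3})/4+o(1)$. Hence every step is legal.

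*Insertion.* Let $i$ be unused, with $|\cos\phi_i|\ge a/2$ and $|\sin\phi_i-m\cos\phi_i|\ge0.008$. Using other oscillators, transfer to $-u_i/2$ if $i$ is left and to $u_i/2$ if it is right. Then add $i$. This step is legal, and the new position again satisfies the hypotheses of Lemma 2.

*Nudge.* Insert an oscillator with $a/2\le|\cos\phi_i|\le a$. It has $9n_0\beta/c\le|g_i|\le2\beta/a$, which outweighs the change of slope during the transfer. So a nudge moves $m$ in whichever direction we choose, by at least $7n_0\beta/c$ and at most $O(\beta)$.

The upper chain has the same operations, obtained by traversing the walks backwards.

Call a chain *parked* if $|p-(0,15)|\le1$ and $m=O(\beta)$. Park both chains, using $O(1/\beta)$ nudges and one final transfer for each. Only $o(N)$ oscillators have been used so far.

### E. The left oscillators nearest the horizontal

Call a left oscillator *flat* if $|\sin\phi_i|<\kappa$, and let $n_f$ be the number of unused flat ones. By (P3), $n_f$ is of order $N$ and at most $\kappa N$. Among the other unused left oscillators, let $D$ be the number of up ones minus the number of down ones. Then $D=o(N)$.

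Both chains are good and have positive height. By (4), the number of unused left oscillators is even. Hence $(n_f\pm D)/2$ are positive integers.

Nudge the lower chain to slope $0.01$ and insert $(n_f-D)/2$ flat oscillators. Then nudge it to slope $-0.01$, insert the other $(n_f+D)/2$, and park it again. One nudge after each insertion keeps the slope within $O(\beta)$ of its intended value. This stage uses at most $4n_0\kappa N+o(N)$ oscillators, so the total stays below $\eta N/10$.

By Lemma 2 and the choice of $a$, the non-flat left oscillators used in this stage have $|\cos\phi_i|\le0.1$. The right ones have $|\sin\phi_i|\ge c/2>\kappa$.

The first group of flat oscillators moves $h$ upwards through zero, and the second group moves it downwards. Every other left oscillator in this stage crosses in the direction of its $\sin\phi_i$. The stage starts and ends with $h>0$, so the two kinds of crossing are equally numerous. The non-flat left oscillators used therefore include exactly $D$ more up ones than down ones.

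As a result, *equally many up and down left oscillators remain unused, and none of them is flat.*

### F. Joining the chains

Call $|\sin\phi_i|$ the *size* of $i$, and sort the unused oscillators of each quadrant by increasing size. Property (P3) and the bounds in Part E give the following facts.

- **(F1)** Each right list has order $N$ *small* members, of size in $[\kappa/20,\kappa/10]$. It also has at least $0.06N$ *medium* members, of size in $[0.1,0.5]$.
- **(F2)** At most $0.05N$ left oscillators have size at least $0.99$.
- **(F3)** If two members of the left lists have ranks differing by $o(N)$, their values of $\min(\text{size},0.994)$ differ by $o(1)$.

Fact (F3) holds because only $o(N)$ left oscillators with size in $[\kappa,0.994]$ have been used.

Deal each list cyclically into $M=\lceil N/\log N\rceil$ bundles, starting with the first bundle. Each bundle has $O(\log N)$ members, and it receives equally many from the two left lists.

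Along each list, the quantities $\cos\phi_i$, $\sin\phi_i$ and $g_i$ are monotone and of constant sign. An alternating sum of such a sequence is bounded by its largest term in absolute value. So the totals of any two bundles differ by at most $4$, $4$ and $4g_{\max}$ in these three quantities.

We use the Steinitz lemma in the following form [11]: vectors in the unit ball of any norm on $\mathbb R^d$ that sum to zero can be ordered so that all partial sums have norm at most $d$. Apply it to the bundle totals minus their mean, with norm $\max(|x|,|y|,|m|/g_{\max})/4$. Add the bundles to the lower chain in the resulting order.

Between bundles, $(x,y,m)$ is then within $(12,12,12g_{\max})$ of the segment joining the two parked states. In particular $2\le y\le28$ there. Inside a bundle, in any order, $|p|=O(\log N)$ and $m=\tilde O(N^{-0.1})$ by (6). Thus $h=y+o(1)$. It remains to order each bundle so that $|y|\ge\kappa/4$ throughout and $y$ changes sign exactly at the left oscillators.

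Take the left members by increasing rank, alternately down and up, starting with down. Insert right members between them as follows.

*Before the first left member of size at least $0.992$.* Let $t$ be the size of the next left member. If $|y|/t\notin[1/4,3/4]$, first use $O(1)$ small right members to bring this ratio into $[0.4,0.6]$, without changing the sign of $y$. The left step then changes the sign of $y$ and replaces the ratio by one minus itself.

By (F3), consecutive sizes have ratio $1+o(1)$. So the distance of $|y|/t$ from $1/2$ changes by $o(1)$ per left step, and only $o(\log N)$ corrections are needed. By (F1), the bundle has order $\log N$ small members in each direction, which is enough.

*From that member on.* By (F3), all these sizes and the preceding one are at least $0.99$. We keep $|y|\in[1/4,3/4]$ before each left step. After such a step, and also on entering this phase, $|y|\in[0.24,0.75]$. If $|y|<1/4$, one medium right member directed away from zero restores the condition. By (F1) and (F2), the bundle has enough medium members in each direction.

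After the last left member, $y>0$. Add the remaining right members, with the up ones first. Then $y$ rises and afterwards falls to its final value, which is at least $2$.

All the steps are legal, and after the last bundle the two chains meet. The complements of their sets are the nested sets required by Lemma 1. ∎

## Appendix B: Proof of Proposition 1

Take $w_{ij}=1$. If the phases do not lie in an open half circle, then some $d_i\le0$ in (3), so $L_{ii}=d_i-\cos\psi<0$. Taking $k_{pi}$ large makes $\operatorname{tr}KL<0$, which gives instability.

If $\psi=0$, then $KL$ is similar to the symmetric matrix $K^{1/2}LK^{1/2}$. This matrix has a negative diagonal entry, and hence a negative eigenvalue, for every $K$.

Finally, the half circle starting at a given phase contains all the other phases with probability $2^{1-N}$. These $N$ events are almost surely disjoint. ∎

## Appendix C: Proof of Theorem 2

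Parts 1 and 2 are proved for any matrix of the form (2) on a tree, with arbitrary nonzero coefficients $\alpha_{ij}$.

*Part 1.* We use the standard signature count for symmetric pencils. Since $\mathcal G$ is a tree, there are numbers $\mu_i$ of sign $\sigma_i$ with $\mu_i\alpha_{ij}=\mu_j\alpha_{ji}$ on every line. The matrix

$$H(s)=\operatorname{diag}(\mu_i)(sK^{-1}+L)=s\operatorname{diag}(\mu_i/k_{pi})+\mathcal B\operatorname{diag}(w_{ij}\mu_i\alpha_{ij})\mathcal B^\top$$

is symmetric, and it is singular for only finitely many $s$.

By Sylvester's law of inertia, $H(0)$ has nullity one and signature $\sum\tau_{ij}$. The signature of $H(s)$ is therefore $\sum\tau_{ij}\pm1$ for small $s>0$, while it is $\sum\sigma_i$ for large $s$. Across a singular point it changes by at most $2\dim\ker H(s)$. Hence

$$\sum_{s>0}\dim\ker H(s)\ge\frac{|\chi|-1}{2}=\nu.$$

Each of these kernels is the eigenspace of $KL$ for the eigenvalue $-s$.

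*Part 2.* On a tree, any positive strengths $w_{ij}$ can be produced by choosing the voltages successively from a root. We may therefore choose the strengths freely.

We use induction on $N$, the case of one node being trivial. If all $\alpha_{ij}<0$, then $\nu=N-1$ and Part 1 gives the claim.

Otherwise choose $\alpha_{ij}>0$, so that $\tau_{ij}=\sigma_i$. Delete node $i$ and attach each of its other neighbours $l$ to $j$, with

$$\alpha'_{lj}=\alpha_{li},\qquad \alpha'_{jl}=\alpha_{il}\alpha_{ji}/\alpha_{ij}.$$

The remaining signs $\sigma$ are valid for the new tree, and $\tau'_{jl}=\tau_{il}$. So $\chi$ is unchanged. By induction, choose strengths and gains for which $K'L'$ has $\nu$ eigenvalues in the open left half-plane, $N-2-\nu$ in the open right half-plane, and a simple zero.

Use these parameters on the original tree, with $w_{il}=w'_{jl}$. As $w_{ij}\to\infty$, the entry $L_{ii}$ becomes positive. Its Schur complement $\hat L$, with entries $L_{ab}-L_{ai}L_{ib}/L_{ii}$, tends to $L'$ and has zero row sums. Fix $w_{ij}$ so large that $K'\hat L$ has the same eigenvalue counts as $K'L'$.

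Now let $k_{pi}\to\infty$. Coefficientwise,

$$\det(\lambda K^{-1}-L)\to-L_{ii}\det(\lambda K'^{-1}-\hat L).$$

Thus $N-1$ eigenvalues of $KL$ converge to those of $K'\hat L$, and one of them is always zero. The remaining eigenvalue tends to $+\infty$, because the trace does. This completes the induction.

*Part 3.* The configurations with some $\alpha_{ij}=0$ form a null set. Root the tree at node $1$ and take $\sigma_1=1$. For a node $i\ne1$ with parent $j$, let $b_i=1$ if $\alpha_{ij}<0$ and $b_i=0$ otherwise. Then

$$\chi=1+2\sum_{i\neq1}\sigma_ib_i.$$

The line angles are independent and uniform. Adding $\pi$ to one of them flips the corresponding $b_i$ and preserves every sign $\sigma_l$. Given these signs, the $b_i$ are therefore independent fair bits, and $\sum\sigma_ib_i$ is a shifted binomial variable with $N-1$ trials.

By Part 1, stability requires this sum to be $0$ or $-1$. Two consecutive values have total probability at most $2^{1-N}\binom N{\lfloor N/2\rfloor}\le2/\sqrt N$. ∎

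## Appendix D: Lemma 1 and its proof

This is the criterion of [9], adapted to allow one zero eigenvalue.

**Lemma 1 (Nested minors).** *Let $L$ be a real $N\times N$ matrix with $L\mathbf 1_N=0$. Suppose that, for some ordering of the nodes, its leading principal minors $\Delta_1,\dots,\Delta_{N-1}$ are positive. Then $KL$ has $N-1$ positive eigenvalues for some positive diagonal $K$.*

*Proof.* Take $k_{pj}=\varepsilon^j$ and $\Delta_0=1$. The sum of the principal minors of $KL$ of order $r$ is $\varepsilon^{r(r+1)/2}(\Delta_r+O(\varepsilon))$.

Fix $1\le j\le N-1$ and substitute $\lambda=\varepsilon^j\xi$ in the characteristic polynomial. After division by the lowest power of $\varepsilon$, it converges to $\pm\xi^{N-j}(\Delta_{j-1}\xi-\Delta_j)$. For small $\varepsilon$ there is therefore a real eigenvalue $\varepsilon^j(\Delta_j/\Delta_{j-1}+o(1))$. These $N-1$ eigenvalues are positive and distinct. ∎

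## Appendix E: Lemma 2 and its proof

**Lemma 2 (Planar walks).** *For each $m_*\ge1$ there are a positive integer $n_0$ and $c\in(0,1]$ with the following property. Let $|m|\le m_*$ and $\ell(x,y)=y-mx$. Let $p,q\in\mathbb R^2$ satisfy $|p|,|q|\le20$ and $|\ell(p)|,|\ell(q)|\ge10^{-3}$. Then there is a walk from $p$ to $q$, with at most $n_0$ steps of the form $(\cos\phi,\sin\phi)$, such that:*

1. *$|\ell|\ge c$ at every vertex, and $\ell$ changes sign exactly at the steps with $\cos\phi<0$;*
2. *every step has $|\cos\phi|\ge c$, and every step with $\cos\phi>0$ has $|\sin\phi|\ge c$;*
3. *if $|m|\le0.02$, every step with $\cos\phi<0$ has $|\cos\phi|\le0.09$.*

*Proof.* First fix $(p,q,m)$. Put $\theta=\arctan m$ and $e=(\cos\theta,\sin\theta)$. We use two kinds of walk.

*Moving right.* Let $p',q'$ lie strictly on the same side of the line $\ell=0$. Put $v=q'+te-p'$ with $t$ large. For $n=\lceil|v|/2\rceil+1$ or $n=\lceil|v|/2\rceil+2$, write $v=n(u+u')$ with distinct unit vectors $u,u'$. Both tend to $e$ as $t\to\infty$, so both point to the right. For at least one of the two values of $n$, neither is horizontal.

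Take $n$ steps along the vector with the larger component away from the line, then $n$ steps along the other. The signed distance from the line is concave along this walk. So the walk joins $p'$ to $q'+te$ without meeting the line.

*Moving left.* Choose $\vartheta\in(0,\pi/2-|\theta|)$ within $0.01$ of the upper endpoint. The unit vectors at angles $\pi+\theta\pm\vartheta$ point to the left. Alternate them, starting at distance $\frac12\sin\vartheta$ from the line. The resulting walk crosses the line at every step, goes arbitrarily far along $-e$, and can end on either side. If $|m|\le0.03$, its steps have $|\cos\phi|\le0.07$.

Now move right from $p$ to distance $\frac12\sin\vartheta$ from the line. Then move far to the left, ending on the side of $q$, and finally move right to $q$. This walk has the stated properties for some length and some $c>0$.

For nearby triples $(p,q,m)$, keep the earlier steps and adjust the final vectors $u,u'$, which depend continuously on the required displacement. The same length and a smaller $c$ work on a neighbourhood, which we take to have radius at most $0.01$ in $m$. The admissible triples form a compact set, so a finite subcover gives uniform $n_0$ and $c$. ∎
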